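\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=20mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Sharp Sensitivity Threshold for Stochastic Gradient Langevin Dynamics in Overparametrized Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two runs of Stochastic Gradient Langevin Dynamics (SGLD) that share a random seed but start from different points may merge or stay apart. We determine which happens for $n$ random polynomial equations of degree $p$ in $d$ unknowns, with $n/d\to\alpha<1$. In this model Montanari and Subag observed a sensitivity transition and left its characterization for stochastic gradient descent open. We settle the version with injected Gaussian noise, in the limit of low temperature and small labels. The Lyapunov exponent is $(2p-1)\alpha-1$. Below $\alpha=1/(2p-1)$ the runs merge exponentially fast. Above it their overlap settles at the root of $\alpha(1+q+\dots+q^{2p-2})=1$. For labels of constant size, explicit bounds show that the exponent still changes sign.
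\end{abstract}

\section{Introduction}
Two kinds of randomness appear in this paper: that of the training data and that of the algorithm, which we call the \emph{seed}. The words ``with high probability'' refer to the data, as the dimension grows. The words ``almost surely'' refer to the seed, with the data held fixed.

Given inputs $Z_1,\dots,Z_n\in(\R^d)^{\otimes p}$ and labels $y=(y_1,\dots,y_n)$, the task is to fit a polynomial predictor with normalized weights, that is, to solve
\begin{equation}\label{eq:problem}
f(x)=\bar y,\qquad\text{where}\quad f_i(x):=\frac{\ip{Z_i}{x^{\otimes p}}}{\sqrt d\,|x|^p},\quad \bar y:=\frac{y}{\sqrt d},\quad x\in\R^d .
\end{equation}
The training loss is
\begin{equation}\label{eq:loss}
L(x):=\tfrac12\,\omega(|x|)\,|f(x)-\bar y|^2+R(|x|),
\end{equation}
where $R$ keeps $|x|$ near $1$ and $\omega$ is a cutoff equal to $1$ there. When $n<d$, the set of interpolating weights
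$$M:=\{z\in\R^d:\ |z|=1,\ f(z)=\bar y\}$$
is typically a manifold of dimension $d-n-1$. The loss therefore does not determine the output of training, and one may ask whether the algorithm determines it in a reproducible way.

The algorithm is SGLD with step size $h>0$ and inverse temperature $\beta$,
\begin{equation}\label{eq:sgld}
X_{t+h}=X_t-h\beta\,G(X_t,U_t)+\sqrt{2/d}\,(B_{t+h}-B_t),\qquad t\in h\mathbb N .
\end{equation}
Here $B$ is a standard Brownian motion in $\R^d$. The minibatches $U_t$ are uniform subsets of $\{1,\dots,n\}$ of a fixed size, independent of each other and of $B$. The vector $G(x,U)$ is the gradient of (\ref{eq:loss}) with $|f-\bar y|^2$ replaced by $\frac{n}{|U|}\sum_{i\in U}(f_i-\bar y_i)^2$. We keep $X$ constant between steps. The value $h=0$ stands for the Langevin diffusion
\begin{equation}\label{eq:sde}
dX_t=-\beta\nabla L(X_t)\,dt+\sqrt{2/d}\,dB_t ,
\end{equation}
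whose invariant law is $\pi(dx)\propto e^{-\beta dL(x)}dx$. We write $X$ and $X'$ for the runs started at $x$ and $x'$ with the \emph{same} seed $(B,U)$, and $J_t:=\partial X_t/\partial x$.

With Gaussian inputs, (\ref{eq:problem}) is an instance of the Gaussian equations model of Montanari and Subag \cite{MS}. They found numerically that two slightly perturbed runs of an algorithm return nearly the same solution when $n/d$ is small, and solutions at distance of order one when $n/d$ is larger. They gave a non-rigorous prediction of this \emph{sensitivity threshold} for an algorithm of their own design, and stated its theoretical characterization for stochastic gradient descent (SGD) as an open problem. Our aim is to prove that such a threshold exists for (\ref{eq:sgld}) and (\ref{eq:sde}), to locate it, and to compute the distance between the runs beyond it. SGD without injected noise is not covered.

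The results are stated in Section \ref{sec:main} and compared with the literature in Section \ref{sec:related}. Section \ref{sec:proofs} contains the dynamical part of the proofs, and Section \ref{sec:lemmas} the estimates on the random manifold $M$.

\emph{Notation and conventions.} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of a linear or multilinear map, and $s_{\min}$ for the smallest singular value. For a $d\times d$ matrix, $\|S\|_*:=d^{-1/2}\|S\|_{HS}\le\|S\|$. Time averages are $\av_t[\xi]:=t^{-1}\int_0^t\xi_{t'}\,dt'$. The positive constants $c,C$, and those hidden in $O(\cdot)$, may change from line to line. Unless stated otherwise they depend only on $\alpha,p,\omega,R$. In particular they do not depend on $d$ or $\beta$.

\section{Assumptions and main results}\label{sec:main}
Three assumptions are in force from now on.

\begin{assumption}[Inputs]
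The degree $p\ge2$ is fixed, $d\to\infty$, and $n/d\to\alpha\in(0,1)$. The entries of $Z_1,\dots,Z_n$ are independent standard Gaussians.
\end{assumption}

\begin{assumption}[Labels]\label{as:labels}
The labels are deterministic and $|y|^2/n\to\sigma^2$, where $0\le\sigma\le1/2$.
\end{assumption}

\begin{assumption}[Radial terms]
The function $\omega$ is smooth, takes values in $[0,1]$, equals $1$ on $[1/2,3/2]$ and vanishes outside $[1/4,2]$. The function $R$ is smooth, constant near $0$, at least $1/8$ on $[0,1/2]$, and equal to $(r-1)^2/2$ for $r\ge1/2$.
\end{assumption}

\begin{remark}
Independent $\mathcal N(0,\sigma^2)$ labels are covered by conditioning on them. This is the model of \cite{MS} with covariance function $\xi(t)=\sigma^2+t^p$. On the shell $1/2\le|x|\le3/2$ we have $L=\frac12|F|^2$, where $F(x):=(|x|-1,\ f(x)-\bar y)\in\R^{n+1}$.
\end{remark}

Define
$$\alpha_c:=\frac1{2p-1},\qquad \lambda_0:=(2p-1)\alpha-1,\qquad \lambda_\pm:=\lambda_0-p\alpha\sigma^2\pm2\sigma\sqrt{\alpha p(p-1)} .$$
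For $\alpha>\alpha_c$, let $q_*$ be the unique root in $(0,1)$ of
$$\alpha\,(1+q+\dots+q^{2p-2})=1 ,$$
and let $r_*:=\sqrt{2(1-q_*)}$ be the distance between unit vectors with overlap $q_*$. For $p=2$ we get $\alpha_c=1/3$ and $q_*=(\sqrt{4/\alpha-3}-1)/2$.

We say that a statement holds \emph{for typical data and small steps} if, with high probability, there is $h_0>0$ such that it holds for every $h\in[0,h_0]$. The first theorem allows all labels in Assumption \ref{as:labels}.

\begin{theorem}\label{thm:exponent}
Let $\varepsilon>0$. There is $\beta_0$, independent of $d$, such that for each $\beta\ge\beta_0$ the following holds for typical data and small steps. For all $x\ne x'$ and $u_0\neq0$, almost surely:
\begin{itemize}
\item[(a)] $\limsup_{t\to\infty}\av_t[\mathbf 1\{\dist(X,M)\ge\varepsilon\}]\le\varepsilon$.
\item[(b)] As $t\to\infty$, all limit points of $t^{-1}\log|J_tu_0|$ lie in $[\lambda_--\varepsilon,\lambda_++\varepsilon]$.
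\item[(c)] If $\lambda_->0$, then $\limsup_{t\to\infty}\av_t[\mathbf 1\{|X-X'|\le r_1\}]\le\varepsilon$, where $r_1>0$ does not depend on $d,\beta,\varepsilon,x,x'$.
\end{itemize}
\end{theorem}
\begin{proof}
See Section \ref{sec:proof1}.
\end{proof}

Both signs occur for every $p\ge2$ and $\sigma\le1/2$. As $\alpha\to0$ we have $\lambda_+\to-1$. As $\alpha\to1$, the limit of $\lambda_-$ is at least $7p/4-2-\sqrt{p(p-1)}>0$. For small labels the two bounds meet, and the two runs can be described at all distances. This is the main result.

\begin{theorem}\label{thm:main}
Let $\alpha\ne\alpha_c$ and $0<\varepsilon<\min\{1,|\lambda_0|\}$. There are $\sigma_0>0$ and $\beta_0$, independent of $d$, such that for $\sigma\le\sigma_0$ and each $\beta\ge\beta_0$ the following holds for typical data and small steps. For all $x\neq x'$, almost surely:
\begin{itemize}
\item[(i)] If $\alpha<\alpha_c$, then all limit points of $t^{-1}\log|X_t-X'_t|$ lie in $[\lambda_0-\varepsilon,\lambda_0+\varepsilon]\subset(-\infty,0)$.
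\item[(ii)] If $\alpha>\alpha_c$, then
$$\limsup_{t\to\infty}\av_t\Big[\mathbf 1\big\{\big||X-X'|-r_*\big|>\varepsilon\big\}\Big]\le\varepsilon .$$
\end{itemize}
\end{theorem}
\begin{proof}
See Section \ref{sec:proof2}.
\end{proof}

The same threshold governs sensitivity to the minibatches. Let $h>0$ and $|U|<n$. Let $Y$ be a run with the same initial point and the same $B$ as $X$, but with independent minibatches. Put
$$e(h):=\sup_{x}\ \limsup_{t\to\infty}E\,\av_t[\,|X-Y|\,].$$

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm:main}, if $\alpha<\alpha_c$ then $e(h)\to0$ as $h\to0$. If $\alpha>\alpha_c$ then $e(h)\ge(1-\varepsilon)(r_*-\varepsilon)/2$ for all sufficiently small $h>0$.
\end{corollary}
\begin{proof}
Let $\alpha<\alpha_c$. The pair $(X,Y)$ is a Feller chain, and both coordinates satisfy the moment bound (\ref{eq:moment}) below. Hence $e(h)$ is at most the supremum of $\int|x-x'|\,d\nu$ over the invariant laws $\nu$ of the pair, and these laws have uniformly bounded second moments. By the argument following (\ref{eq:moment}), their weak limits as $h\to0$ are invariant for two copies of (\ref{eq:sde}) driven by the same $B$. By Theorem \ref{thm:main}(i), such limits are carried by the diagonal.

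Let $\alpha>\alpha_c$, and let $T$ be the first time at which $X_T\ne Y_T$. Near a regular point of $M$ (Proposition \ref{prop:geom}) there is an open set on which $Df$ has full rank and no residual $f_i-\bar y_i$ vanishes. On that set distinct minibatches give distinct updates. Since $X$ is Harris recurrent, $T<\infty$ almost surely. At time $T$ start a third run $\tilde X$ from $Y_T$, with the seed of $X$. Use the bounded metric $\varrho(x,x'):=\min\{|x-x'|,r_*\}$. Given the past, $(\tilde X,Y)$ is a copy of $(X,Y)$ started from $Y_T$, while Theorem \ref{thm:main}(ii) applies to $(X,\tilde X)$. Fatou's lemma, in both directions, and the triangle inequality give
$$(1-\varepsilon)(r_*-\varepsilon)\le\liminf_{t\to\infty}E\av_t[\varrho(X,\tilde X)]\le 2e(h),$$
where we set $\tilde X:=Y$ before time $T$.
\end{proof}

\section{Related work and our contributions}\label{sec:related}
The closest work is \cite{MS}. Its rigorous results concern the existence of solutions and the loss that efficient algorithms can reach, and the sensitivity transition is listed among its non-rigorous findings. The model has also been studied by the replica method \cite{Urb}. In neural networks, \cite{SD} observed that a one-bit change of the initial weights can cause as much variability as a change of seed. A worst-case theory of reproducibility for convex problems is given in \cite{Ahn}.

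Same-seed stability bounds for non-convex SGD grow with the number of steps \cite{HRS}. Time-uniform bounds are available for Langevin algorithms, both for the discretization error \cite{CR} and for a change of data \cite{FR}. They compare \emph{laws}, through couplings that are free to change the noise, so they do not say whether two given runs stay close. In Corollary \ref{cor} we restart one process from the current state of the other. Chau and R\'asonyi \cite{CR} use this device for upper bounds, and here it gives a lower bound.

The merging of same-noise trajectories is known as synchronization by noise. Sufficient conditions for gradient systems are given in \cite{FGS}. Negative exponents at low temperature are proved in \cite{GT} when the minima are points or spheres, and \cite{Vor} exhibits a change of sign under degenerate noise. Exponents of Brownian flows on embedded manifolds were studied in \cite{CCE}. Isotropic flows of gradient type are known to be unstable in high dimension \cite{LJ,BH}. In physics, same-noise transitions are called damage spreading \cite{DW,HR}, and a similar fixed-point equation for an overlap describes signal propagation in random networks \cite{Poole}.

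Several tools are borrowed. The limit map of the gradient flow was used by Katzenberger \cite{Kat} to remove a large drift. Its second derivatives were computed for learning problems in \cite{LWA}, and we rederive the formulas that we need. We also use perturbed test functions \cite{Kus} and the planting argument of \cite{AC}. The second moment computation is a positive-temperature form of the one in \cite{MS}. The following points are, to our knowledge, new.
\begin{itemize}
\item A proof of a sensitivity transition for a stochastic gradient method in the random equations model. In the limit of low temperature and small labels we obtain the exact threshold, exponent and overlap.
\item Explicit two-sided bounds on the exponent for labels of constant size. In the chaotic phase the runs separate to a distance independent of $d$, of $\beta$ and of the initial gap, although both nearly interpolate the data and the step size is arbitrarily small.
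\item A reduction to the manifold that holds over an infinite horizon, at all scales of $|X-X'|$, and at a temperature independent of the dimension. The limit theorems of \cite{Kat,LWA} are for a fixed dimension and a finite horizon. We need no bound on the mixing time.
\end{itemize}

\section{Proofs}\label{sec:proofs}
Near $M$, each run is driven by the projection of the common noise onto its own tangent space. The curvature of the sphere pulls nearby runs together at rate $1-\alpha$. The mismatch of their tangent spaces pushes them apart at rate $2\alpha(p-1)$. The difference of these rates is $\lambda_0$. To make this precise we add a bounded correction to $\log|X-X'|$ that removes the terms of order $\beta$ from its drift.

\subsection{The geometry of the interpolating set}
For $r\in[0,2]$ and $q=1-r^2/2$, put
\begin{equation}\label{eq:Lambda}
\tau(q):=\frac{(1-\alpha)^2}{1-\alpha q^{2p-2}},\qquad
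\Lambda(r):=\frac{\tau(1)-\tau(q)}{1-q}-(1-\alpha)=\frac{(1-\alpha)\big(\alpha\sum_{j=0}^{2p-2}q^j-1\big)}{1-\alpha q^{2p-2}},
\end{equation}
and let $\Lambda(r):=\Lambda(2)$ for $r>2$. The function $\Lambda$ is bounded and Lipschitz, and $\Lambda(0)=\lambda_0$. The sum in (\ref{eq:Lambda}) is at most $1$ on $[-1,0]$ and increasing on $[0,1]$. Hence $\max\Lambda<0$ if $\alpha<\alpha_c$. If $\alpha>\alpha_c$, then $\Lambda>0$ on $[0,r_*)$ and $\Lambda<0$ on $(r_*,\infty)$.

Let $\Phi(x)$ be the limit of the gradient flow of $L$ started at $x$, where it exists, and let $b:=d^{-1}\Delta\Phi$. For $z\in M$, let $P(z)$ be the orthogonal projection onto the tangent space $\ker DF(z)$. All that we need about the data is in the next proposition, which is proved in Section \ref{sec:lemmas}.

\begin{proposition}\label{prop:geom}
There is a constant $r_0>0$ with the following property. For every small $\delta>0$ and each $\beta\ge\beta_0(\delta)$, with high probability there is a compact set $M_\delta\subset M$ such that:
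\begin{itemize}
\item[(G1)] The open set $N:=\{x:\dist(x,M_\delta)<\delta\}$ has $\pi(N^c)\le d^{-2}$. Also $\|\nabla^2L\|\le C$ on $\R^d$.
\item[(G2)] For $z\in M_\delta$ we have $s_{\min}(DF(z))\ge c$. On the ball $B(z,r_0)$ the map $\Phi$ is smooth, takes values in $M$ and satisfies $D\Phi\,\nabla L=0$. The derivatives of $\Phi$ and $L$ of order at most $4$ have norm at most $C$ there. At points of $M$ in this ball, $\Phi$ is the identity and $D\Phi=P$.
\item[(G3)] For $z\in M_\delta$ and $\nu\in\ker P(z)$, we have $\|D^2\Phi(z)[\nu,\cdot]\|_*\ge c|\nu|$.
\item[(G4)] For $z\in M_\delta$ and every unit tangent vector $u$ at $z$,
$$\lambda_--3\delta\le\ip{u}{Db(z)u}+\|D^2\Phi(z)[u,\cdot]\|_*^2\le\lambda_++3\delta .$$
\item[(G5)] For $z,z'\in M$ at distance less than $r_0$ from $M_\delta$,
$$\Big|\ip{z'-z}{b(z')-b(z)}+\|P(z')-P(z)\|_*^2-\Lambda(|z'-z|)\,|z'-z|^2\Big|\le C\sigma|z'-z|^2+\delta .$$
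\end{itemize}
\end{proposition}

Since $b$ is an average of $d$ second derivatives of $\Phi$, (G2) also bounds $b$, $Db$ and $D^2b$ by $C$. In the rest of this section we fix a small $\eta>0$, set $\delta:=\eta^3$, and assume (G1)--(G5).

\subsection{A drift inequality}
We treat the pair of runs ($\kappa=1$) and the linearized dynamics ($\kappa=0$) together. Let $v_t:=X'_t-X_t$ if $\kappa=1$, and $v_t:=J_tu_0$ if $\kappa=0$. For a state $(x,v)$ with $v\ne0$, write
$$x':=x+\kappa v,\qquad r:=\kappa|v|,\qquad \ell:=\log|v|,\qquad u:=v/|v| .$$
For a map $g$, let $[g]:=(g(x')-g(x))/|v|$ if $\kappa=1$, and $[g]:=Dg(x)u$ if $\kappa=0$. When $h=0$, the process $(X_t,v_t)$ has generator
$$\cL=d^{-1}\Delta_x-\beta\,\nabla L(x)\cdot\nabla_x-\beta|v|\,[\nabla L]\cdot\nabla_v .$$
Thus $\cL\ell=-\beta\mu$, where $\mu:=\ip{u}{[\nabla L]}$ satisfies $|\mu|\le C$. In particular $v_t$ never vanishes.

Let $\mathcal O$ be the set of states with $\dist(x,M_\delta)<3\delta$ and $\dist(x',M_\delta)<3\delta$. On $\mathcal O$ define
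$$w:=[\Phi],\qquad S:=[D\Phi],\qquad a:=[b],\qquad \theta:=|w|^2,\qquad Q:=\ip wa+\|S\|_*^2 .$$
The variable $\theta$ measures how nearly tangential $v$ is. If $r\le r_0/2$ and $z\in M_\delta$ is within $3\delta$ of $x$, then (G2) and $\nabla^2L(z)=DF(z)^TDF(z)$ give
\begin{equation}\label{eq:taylor}
|w-P(z)u|+\|S-D^2\Phi(z)[u,\cdot]\|+|a-Db(z)u|+\big|\mu-|DF(z)u|^2\big|\le C(r+\delta).
\end{equation}
If $r>0$, then $|\Phi(x)-x|+|\Phi(x')-x'|\le C\delta$ gives
\begin{equation}\label{eq:far}
|w-u|\le C\delta/r .
\end{equation}
The quantities $|w|,\|S\|,|a|$ are at most $C$ on $\mathcal O$. This follows from (\ref{eq:taylor}) for $r\le r_0/2$, and from the bounds on $\Phi,D\Phi,b$ otherwise.

Because $D\Phi\,\nabla L=0$, It\^o's formula gives $d(|v|w)=|v|a\,dt+\sqrt{2/d}\,|v|S\,dB_t$ in $\mathcal O$. For $\kappa=0$ this uses the derivative of that identity in the direction $v$. Consequently
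\begin{equation}\label{eq:theta}
\cL\theta=2\beta\mu\theta+2Q,\qquad|\nabla_x\theta|=2|S^Tw|\le C .
\end{equation}
The first lemma shows that $v$ is driven towards the tangent directions.

\begin{lemma}\label{lem:align}
If $\eta\le c$ and $\beta\ge C/\eta$, then $\cL\theta\ge c$ on $\mathcal O\cap\{\theta\le1-\eta\}$.
\end{lemma}
\begin{proof}
Here $|w|\le1-\eta/2$, so (\ref{eq:far}) forces $r\le C\eta^2$. By (\ref{eq:taylor}) and (G2),
$$\mu\ge c\,(1-|P(z)u|^2)-C\eta^2\ge c\,(1-\theta)-C\eta^2\ge c\eta .$$
By (\ref{eq:taylor}) and (G3), $\|S\|_*\ge c|u-P(z)u|-C|P(z)u|-C\eta^2$. Moreover $|P(z)u|\le\sqrt\theta+C\eta^2$ and $|\ip wa|\le C\sqrt\theta$. So there is a constant $\theta_0>0$ such that $Q\ge c$ when $\theta\le\theta_0$. When $\theta>\theta_0$ we have $\beta\mu\theta\ge c\beta\eta\theta_0\ge1+|Q|$. In both cases (\ref{eq:theta}) gives the claim.
\end{proof}

Define the \emph{effective rate} $\vartheta:=Q/\theta$ on $\mathcal O\cap\{\theta\ge1-2\eta\}$, and $\vartheta:=\Lambda(r)-p\alpha\sigma^2$ at all other states.

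\begin{lemma}\label{lem:rate}
On $\mathcal O$ we have $\theta\le1+C\eta$. At every state,
\begin{gather}
\lambda_--C\sqrt{\eta+r}\le\vartheta\le\lambda_++C\sqrt{\eta+r},\label{eq:rate1}\\
|\vartheta-\Lambda(r)|\le C(\sqrt\eta+\sigma).\label{eq:rate2}
\end{gather}
\end{lemma}
\begin{proof}
The bound on $\theta$ follows from (\ref{eq:taylor}) if $r\le\eta$, and from (\ref{eq:far}) if $r>\eta$. Both displays are clear where $\vartheta=\Lambda(r)-p\alpha\sigma^2$. So consider a state in $\mathcal O$ with $\theta\ge1-2\eta$.

Since $\vartheta$ is bounded, it suffices to prove (\ref{eq:rate1}) for $r\le c$. Then (\ref{eq:taylor}) gives $|P(z)u|^2\ge1-C(\eta+r)$, so $u$ is within $C\sqrt{\eta+r}$ of a unit tangent vector at $z$. Now (\ref{eq:rate1}) follows from (\ref{eq:taylor}) and (G4).

For $r\le\eta$, (\ref{eq:rate2}) follows from (\ref{eq:rate1}), because $\lambda_\pm=\Lambda(0)+O(\sigma)$. For $r>\eta$, put $z:=\Phi(x)$ and $z':=\Phi(x')$. Then $rw=z'-z$, $rS=P(z')-P(z)+O(\delta)$ and $ra=b(z')-b(z)+O(\delta)$. Therefore
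$$\vartheta=\frac{\ip{z'-z}{b(z')-b(z)}+\|P(z')-P(z)\|_*^2}{|z'-z|^2}+O(\delta/r).$$
Since $|z'-z|=r+O(\delta)$ and $\delta/r^2\le\eta$, (G5) yields (\ref{eq:rate2}).
\end{proof}

Call a smooth function $\varphi:\R\to\R$ \emph{admissible} if its first three derivatives are bounded by $1$ in absolute value.

\begin{lemma}\label{lem:drift}
Let $\eta\le c$ and $\beta\ge C/\eta$, and let $d$ be large in terms of $\eta,\beta$. For every admissible $\varphi$ there is a bounded smooth function $\Psi(x,v)$, vanishing outside $\mathcal O$, such that at every state
\begin{equation}\label{eq:drift}
\cL\big(\varphi(\ell)+\Psi\big)\ge\varphi'(\ell)\,\vartheta-C\eta-Kd\,\big(\mathbf 1\{x\notin N\}+\mathbf 1\{x'\notin N\}\big).
\end{equation}
The constant $K$ depends on $\eta$ and $\beta$ but not on $d$.
\end{lemma}
\begin{proof}
Take a $(2/\delta)$-Lipschitz function with values in $[0,1]$ that equals $1$ within distance $3\delta/2$ of $M_\delta$ and vanishes beyond distance $2\delta$. Convolve it with a product of $d$ one-dimensional mollifiers supported in $[-\delta/(2\sqrt d),\delta/(2\sqrt d)]$. The result $\chi$ is smooth, equals $1$ on $N$, and vanishes beyond distance $5\delta/2$. It satisfies $|\nabla\chi|\le2/\delta$ and $d^{-1}|\Delta\chi|\le C\sqrt d/\delta^2$.

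Fix a smooth $\zeta:\R\to\R$ with $\zeta(\theta)=\frac12\log\theta$ for $\theta\ge1/2$. Fix a smooth non-decreasing $k$ with $k'=1$ on $[0,1-2\eta]$ and $k'=0$ on $[1-\eta,\infty)$. For a large constant $C_1$, set
$$\psi:=\varphi(\ell+\zeta(\theta))-\varphi(\ell)+C_1\beta\,k(\theta),\qquad\Psi:=\chi(x)\chi(x')\,\psi .$$
By (\ref{eq:theta}), $|\psi|+|\nabla_x\psi|+|\cL\psi|\le K$ on $\mathcal O$. The product rule then gives $|\cL(\varphi(\ell)+\Psi)|\le Kd$ everywhere. This proves (\ref{eq:drift}) when $x\notin N$ or $x'\notin N$.

On the open set where $x,x'\in N$ we have $\varphi(\ell)+\Psi=\varphi(\ell+\zeta(\theta))+C_1\beta k(\theta)$. By (\ref{eq:theta}) and Lemma \ref{lem:align},
\begin{align*}
\cL k(\theta)&\ge c\,\mathbf 1\{\theta\le1-2\eta\}-K/d,\\
\cL\varphi(\ell+\zeta(\theta))&=\varphi'(\ell+\zeta(\theta))\,\big(-\beta\mu+2\zeta'(\theta)(\beta\mu\theta+Q)\big)+O(1/d).
\end{align*}
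If $\theta\ge1-2\eta$, the terms containing $\beta$ in the second line cancel. As $\zeta(\theta)=O(\eta)$, that line equals $\varphi'(\ell)\vartheta+O(\eta+1/d)$. If $\theta<1-2\eta$, it is at least $-C\beta$, and $C_1\beta\,\cL k(\theta)$ compensates for this and for $\varphi'(\ell)\vartheta$ once $C_1$ is large. It remains to take $d$ so large that the terms of order $1/d$ are below $\eta$.
\end{proof}

\begin{proposition}\label{prop:average}
Under the conditions of Lemma \ref{lem:drift}, there is $h_0>0$ such that for every $h\in[0,h_0]$, every admissible $\varphi$ and every initial state, almost surely
\begin{equation}\label{eq:average}
\lim_{t\to\infty}\av_t[\mathbf 1\{X\notin N\}]\le2d^{-2},\qquad
\limsup_{t\to\infty}\Big|\frac{\varphi(\ell_t)}t-\av_t[\varphi'(\ell)\vartheta]\Big|\le C\eta .
\end{equation}
\end{proposition}
\begin{proof}
In this proof $K'$ may depend on $d,\beta,\eta$ and the data, but not on $h$ or on the state.

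\emph{The first bound.} The diffusion (\ref{eq:sde}) is non-degenerate and has an invariant probability, so it is positive Harris recurrent. For $h=0$ the bound follows from the ergodic theorem and (G1). For $h>0$, the difference $G(x,U)-x$ is bounded, so for small $h$
\begin{equation}\label{eq:moment}
E\big[|X_{t+h}|^2\,\big|\,X_t\big]\le(1-\beta h)|X_t|^2+K'h .
\end{equation}
The transition density is continuous and positive. Hence the chain is positive Harris recurrent and obeys the law of large numbers from every initial point \cite{MT}. Its invariant law satisfies $\int|x|^2d\pi_h\le K'$.

Let $\pi_0$ be a weak limit point of $\pi_h$ as $h\to0$, and let $g\in C_c^\infty$. The quotient $h^{-1}(E_xg(X_h)-g(x))$ has zero mean under $\pi_h$ and converges uniformly to the generator of (\ref{eq:sde}) applied to $g$. So the latter has zero mean under $\pi_0$. For an SDE with Lipschitz coefficients, a probability measure with this property for all $g\in C_c^\infty$ is invariant (Echeverr\'ia's theorem, \cite[Theorem 4.9.17]{EK}). Thus $\pi_h\to\pi$. Since $N^c$ is closed, $\pi_h(N^c)\le2d^{-2}$ for small $h$.

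\emph{The second bound.} Let $\Theta:=\varphi(\ell)+\Psi$. For small $r$ we have $w=\int_0^1D\Phi(x+t\kappa v)u\,dt$. On the support of $\Psi$, both $x$ and $x'$ stay in a compact set on which $\Phi$ is smooth. Hence
$$\|D_x^iD_v^j\Theta\|\le K'|v|^{-j},\qquad1\le i+j\le3 .$$
For $h=0$, the process $\Theta_t-\int_0^t\cL\Theta\,dt'$ is a martingale with quadratic variation at most $K't$. It is therefore $o(t)$ almost surely.

For $h>0$, one step changes $v$ by $-h\beta|v|[G(\cdot,U)]$, whose norm is at most $K'h|v|$. Since $G$ is unbiased, Taylor's formula gives
$$\big|E[\Theta_{t+h}-\Theta_t\mid X_t,v_t]-h\,\cL\Theta(X_t,v_t)\big|\le K'h^{3/2}.$$
This is uniform in $X_t$. Indeed $G$ is bounded on $\{|x|\le10\}$, and from outside this ball the chain reaches the support of $\chi$ in one step with probability at most $K'h^{3/2}$. The increments of $\Theta$ are bounded, so its martingale part is again $o(t)$.

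In both cases (\ref{eq:drift}) and the first bound, applied to $X$ and $X'$, give
$$\liminf_{t\to\infty}\Big(\frac{\varphi(\ell_t)}t-\av_t[\varphi'(\ell)\vartheta]\Big)\ge-C\eta-4K/d-K'\sqrt h .$$
The last two terms are below $\eta$ for large $d$ and small $h$. The same inequality for $-\varphi$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exponent}}\label{sec:proof1}
We first choose $\eta$ small in terms of $\alpha,p,\sigma,\varepsilon$, and then $\beta_0$ as required by Proposition \ref{prop:geom} and Lemma \ref{lem:drift}. Part (a) is the first bound in (\ref{eq:average}). For (b), take $\kappa=0$ and $\varphi(\ell)=\ell$. Then $r=0$, and (\ref{eq:rate1}) and (\ref{eq:average}) place all limit points of $\ell_t/t$ in $[\lambda_--C\sqrt\eta,\lambda_++C\sqrt\eta]$.

For (c), take $\kappa=1$. Choose $r_1$ with $C\sqrt{3r_1}\le\lambda_-/2$, where $C$ is the constant in (\ref{eq:rate1}), and let $\eta\le r_1$. Then $\vartheta\ge\lambda_-/2$ whenever $r\le2r_1$. Take a non-decreasing admissible $\varphi$ with $\varphi'=c$ on $(-\infty,\log r_1]$ and $\varphi'=0$ on $[\log(2r_1),\infty)$. It is bounded above, so (\ref{eq:average}) gives
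$$\frac{c\lambda_-}2\,\limsup_{t\to\infty}\av_t[\mathbf 1\{r\le r_1\}]\le\limsup_{t\to\infty}\av_t[\varphi'(\ell)\vartheta]\le C\eta .$$
This is (c) for small $\eta$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof2}
Take $\kappa=1$. By (\ref{eq:rate2}) and (\ref{eq:average}), every admissible $\varphi$ satisfies
\begin{equation}\label{eq:final}
\limsup_{t\to\infty}\Big|\frac{\varphi(\ell_t)}t-\av_t[\varphi'(\ell)\Lambda(r)]\Big|\le\varepsilon':=C(\sqrt\eta+\sigma).
\end{equation}
We can make $\varepsilon'$ as small as we wish through $\eta$ and $\sigma_0$.

Let $\alpha<\alpha_c$. Take $\varphi(\ell)=\ell$ and $\varepsilon'<\min\{\varepsilon,-\max\Lambda\}$. Then $\limsup\ell_t/t<0$, so $r_t\to0$ and $\av_t[\Lambda(r)]\to\lambda_0$. A second use of (\ref{eq:final}) gives (i).

Let $\alpha>\alpha_c$. The function $\varphi(\ell)=-\log\cosh(\ell-\log r_*)$ is admissible and non-positive, so
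$$\limsup_{t\to\infty}\av_t\big[\tanh(\log(r_*/r))\,\Lambda(r)\big]\le\varepsilon' .$$
The integrand is continuous, non-negative, and vanishes only at $r_*$. It has positive limits as $r\to0$ and $r\to\infty$. It is therefore at least some $c_\varepsilon>0$ on $\{|r-r_*|>\varepsilon\}$. Choosing $\varepsilon'\le\varepsilon c_\varepsilon$ gives (ii). \qed

\section{Technical lemmas}\label{sec:lemmas}
For a unit vector $z$, let $A(z):=Df(z)$, so that $Az=0$. When $A$ has full rank, set
$$\Gamma:=AA^T,\qquad A^+:=A^T\Gamma^{-1},\qquad P:=I-zz^T-A^+A,\qquad m:=\tr P=d-n-1 .$$
The rows of $DF(z)$ are $z^T$ and those of $A$, so its pseudoinverse is $DF^+=(z,\,A^+)$. Let $H_i(z)$ be the Hessian at $z$ of the polynomial $d^{-1/2}\ip{Z_i}{x^{\otimes p}}$, compressed to $z^\perp$. Write $H:=(H_i)_{i\le n}$ for the corresponding $\R^n$-valued bilinear map, and $H_\gamma:=\sum_i\gamma_iH_i$. For $e,e'\perp z$,
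\begin{equation}\label{eq:D2F}
D^2F(z)[e,e']=\big(\ip e{e'},\ H[e,e']-p\ip e{e'}f(z)\big).
\end{equation}
Put $s:=(1-\sqrt\alpha)/2$ and $\mathcal S(s'):=\{|z|=1:\ s_{\min}(A(z))\ge s'\}$. With $(e_i)$ the standard basis, let
$$\mathcal R(z):=\sum_{i=1}^n\big(\tr(PH_i)\,A^+e_i+PH_iA^+e_i\big).$$
We use Gaussian concentration, $\chi^2$ tail bounds, and the exponential deviation bounds for extreme singular values of Gaussian and GOE matrices \cite{DS}. A Lipschitz function on a subset of a Euclidean space is extended to the whole space with the same constant.

\begin{lemma}\label{lem:basic}
(i) For a fixed unit vector $z$, the variables $f(z),A(z),H_1(z),\dots,H_n(z)$ are independent. On $z^\perp$, the matrix $A(z)$ has i.i.d.\ $\mathcal N(0,p/d)$ entries, and $H_i(z)$ is a GOE matrix with off-diagonal variance $p(p-1)/d$. On $\{z,z'\}^\perp$, the entries of $A(z)$ and $A(z')$ form i.i.d.\ pairs with correlation $\ip z{z'}^{p-1}$.

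(ii) Let $\mathcal E$ be the convex event that the map $(u_1,\dots,u_p)\mapsto d^{-1/2}(\ip{Z_i}{u_1\otimes\dots\otimes u_p})_{i\le n}$ has norm at most $C$. It has high probability. On $\mathcal E$, the map $F$ extends holomorphically, with $|F|\le C$, to the complex ball of radius $1/4$ about any real unit vector, and $\|\nabla^2L\|\le C$ on $\R^d$. Moreover $A,H,\Gamma^{-1},A^+,P$ are bounded by $C$ and $C$-Lipschitz on $\mathcal S(s/4)$, in operator norm.
\end{lemma}
\begin{proof}
(i) By rotation invariance take $z=e_1$. Then $f,A,H$ are built from the entries of the $Z_i$ with exactly zero, one and two indices different from $1$. Counting these entries gives the variances. The last claim follows by differentiating the covariance $\ip z{z'}^p/d$.

(ii) The norm of a tensor is at most twice its maximum over a product of sufficiently fine nets, which has $e^{Cd}$ points. A union bound shows that $\mathcal E$ has high probability. On the stated complex ball $|\sum_jx_j^2-1|\le9/16$, so $|x|$ extends holomorphically and stays away from zero. Cauchy's estimates on complex lines, with polarization, bound the derivatives of $F$ of each fixed order on the ball of radius $1/8$, independently of $d$. The remaining claims follow from the homogeneity of $f$ and the identity $\Gamma^{-1}-\Gamma'^{-1}=\Gamma^{-1}(\Gamma'-\Gamma)\Gamma'^{-1}$.
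\end{proof}

\begin{lemma}\label{lem:Phi}
There is a constant $r_0>0$ such that the following holds on $\mathcal E$. Let $z_0\in\mathcal S(s)$ and $|F(z_0)|\le r_0$. On $B(z_0,r_0)$ the map $\Phi$ is smooth, takes values in $M$, and satisfies
$$D\Phi\,\nabla L=0,\qquad|\Phi(x)-x|\le C|F(x)|,\qquad\|D^j\Phi\|\le C\quad(j\le4).$$
Every $z\in M\cap B(z_0,r_0)$ lies in $\mathcal S(s/2)$ and has $D\Phi(z)=P$. At such a point, for tangent $e,e'$ and $\gamma\in\R^{n+1}$,
\begin{gather}
D^2\Phi[e,e]=-DF^+D^2F[e,e],\qquad\ip{e'}{D^2\Phi[DF^T\gamma,e]}=-\ip\gamma{D^2F[e,e']},\label{eq:D2Phi}\\
\Delta\Phi=-m\,(z-pA^+\bar y)-\mathcal R(z).\label{eq:LapPhi}
\end{gather}
\end{lemma}
\begin{proof}
Consider the holomorphic equation $\dot x=-DF(x)^TF(x)$, which is the gradient flow at real points. On a complex ball of small constant radius $r'$ about $z_0$, the matrix $DF\,DF^T$ is within $s^2/2$ of its value at $z_0$, which is at least $s^2I$. In that ball $\frac d{dt}|F|^2\le-s^2|F|^2$, so a trajectory started at $x$ has length at most $C|F(x)|$. If $r_0$ is small compared with $r'$, trajectories started within $2r_0$ of $z_0$ never leave the ball and converge uniformly. Their limit $\Phi$ is thus bounded and holomorphic, and Cauchy's estimates bound its derivatives. It is constant along the flow, which gives $D\Phi\,\nabla L=0$.

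Let $z\in M\cap B(z_0,r_0)$. Since $A$ is Lipschitz, $z\in\mathcal S(s/2)$ for small $r_0$. Differentiating $D\Phi\,\nabla L=0$ shows that $D\Phi(z)$ vanishes on the range of $DF^T$. As $\Phi$ is the identity on $M$, we get $D\Phi(z)=P$. Differentiating $F\circ\Phi=0$ twice gives
\begin{equation}\label{eq:normal}
(I-P)D^2\Phi[e,e]=-DF^+D^2F[Pe,Pe]\qquad\text{for all }e\in\R^d .
\end{equation}
Differentiating $\Phi\circ\Phi=\Phi$ twice gives $PD^2\Phi[e,e]=0$ for tangent $e$. This proves the first identity in (\ref{eq:D2Phi}). The second follows by differentiating $D\Phi\,DF^T\gamma=0$ along $M$.

By (\ref{eq:normal}) and (\ref{eq:D2F}), the normal part of $\Delta\Phi$ is $-mz+pmA^+\bar y-\sum_i\tr(PH_i)A^+e_i$. For the tangential part, use an orthonormal eigenbasis of $\nabla^2L(z)=DF^TDF$. Tangent basis vectors contribute nothing. For a normal basis vector $e$, differentiating $D\Phi\,\nabla L=0$ twice gives
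$$2|DFe|^2\,D^2\Phi[e,e]=-P\,\nabla^3L[e,e].$$
For tangent $u$ we have $\nabla^3L[e,e,u]=2\ip{DFe}{D^2F[e,u]}$. Summing over $e$,
$$\ip u{\Delta\Phi}=-\tr\big(DF^+D^2F[u,\cdot]\big)=-\sum_iH_i[u,A^+e_i].$$
The last step uses (\ref{eq:D2F}), the relation $u\perp A^+e_i$, and the fact that the Hessian of $|x|$ at $z$ annihilates $z$. This proves (\ref{eq:LapPhi}).
\end{proof}

The next lemma is the origin of the function $\tau$.

\begin{lemma}\label{lem:tau}
Let $V,V'$ be $n\times(d-2)$ matrices whose entries form i.i.d.\ standard Gaussian pairs with correlation $\rho$. Let $\hat P,\hat P'$ be the projections onto their kernels. Uniformly in $\rho\in[-1,1]$,
$$d^{-1}E\tr(\hat P\hat P')\to\frac{(1-\alpha)^2}{1-\alpha\rho^2}.$$
\end{lemma}
\begin{proof}
Write $V=\rho V'+\sqrt{1-\rho^2}\,V''$ with $V''$ independent of $V'$. Let $W:=VV^T$ and $T:=\tr(\hat P\hat P')$. Since $V'\hat P'=0$,
$$d-2-n-T=\tr(V^+V\hat P')=\sqrt{1-\rho^2}\,\sum_{i,j}V''_{ij}\,(\hat P'V^+)_{ji}.$$
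We have $\partial V^+/\partial V_{ij}=\hat Pe_je_i^TW^{-1}-V^+e_ie_j^TV^+$. This derivative is integrable, and almost every coordinate line avoids the rank-deficient matrices. Gaussian integration by parts in $V''$ therefore gives
$$d-2-n-ET=(1-\rho^2)\,E\big[T\tr W^{-1}-\tr((V^+)^T\hat P'V^+)\big].$$
The last trace lies between $0$ and $\tr W^{-1}$. Each diagonal entry of $W^{-1}$ is distributed as $1/\chi^2_{d-1-n}$, so $\tr W^{-1}\to\alpha/(1-\alpha)$ in $L^1$. As $0\le T\le d$, the number $\bar T:=ET/d$ satisfies
$$1-\alpha-\bar T=(1-\rho^2)\frac{\alpha}{1-\alpha}\,\bar T+o(1).$$
Solving for $\bar T$ proves the lemma.
\end{proof}

The joint law of two same-seed runs is not explicit, so we need estimates that hold at all pairs of points at once.

\begin{lemma}\label{lem:uniform}
Let $\iota>0$. With high probability, for all $z,z'\in\mathcal S(s/2)$ and all unit $\gamma\in\R^n$, each of
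$$\big|d^{-1}\tr(P(z)P(z'))-\tau(\ip z{z'})\big|,\qquad d^{-1}|\mathcal R(z)|,\qquad d^{-1}|\tr(PH_\gamma)|,\qquad\big|\|PH_\gamma P\|_*^2-p(p-1)(1-\alpha)^2\big|$$
is at most $\iota$, where the last two are evaluated at $z$.
\end{lemma}
\begin{proof}
Write $|\mathcal R|=\sup_{|u|=1}\ip u{\mathcal R}$. On $\mathcal E$, all four quantities are $C$-Lipschitz in $(z,z',\gamma,u)$ for $z,z'\in\mathcal S(s/4)$. Indeed they are built from normalized traces of products of the maps in Lemma \ref{lem:basic}(ii). A net of small constant mesh has $e^{C_\iota d}$ points, and net points close to $\mathcal S(s/2)$ lie in $\mathcal S(s/4)$. It is therefore enough to fix $z,z',\gamma,u$ and to show that the event $\{z,z'\in\mathcal S(s/4)\}$, together with a deviation larger than $\iota/2$, has probability at most $e^{-c_\iota d^2}$.

For the last three quantities, condition on $A(z)$ and use Lemma \ref{lem:basic}(i). Both $\ip u{\mathcal R}$ and $\tr(PH_\gamma)$ are centered Gaussians with variance at most $C$. The variable $\|PH_\gamma P\|_*^2$ has the law of $2p(p-1)d^{-2}\chi^2_{m(m+1)/2}$. The required tails follow.

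For the first quantity, two matrices $A_1,A_2$ with $s_{\min}\ge s/4$ have row-space projections satisfying
$$\|\Pi_1-\Pi_2\|_{HS}\le C\|A_1-A_2\|_{HS},$$
because $\Pi_1(I-\Pi_2)=A_1^+(A_1-A_2)(I-\Pi_2)$ and symmetrically. The linear map $Z\mapsto A(z)$ has norm $\sqrt{p/d}$ between Euclidean and Hilbert--Schmidt norms. So $d^{-1}\tr(P(z)P(z'))$ is $(C/d)$-Lipschitz in $Z$ on the event $\{z,z'\in\mathcal S(s/4)\}$, and its extension concentrates about its median at speed $d^2$. That event has probability tending to one and the original function lies in $[0,1]$. Hence the median equals $d^{-1}E\tr(P(z)P(z'))+o(1)$. Restricting $A(z),A(z')$ to a $(d-2)$-dimensional subspace orthogonal to $z$ and $z'$ changes each projection by rank one. Lemmas \ref{lem:basic}(i) and \ref{lem:tau} now identify the median as $\tau(\ip z{z'})+o(1)$, uniformly in $z,z'$.
\end{proof}

We define $M_\delta$ as the set of $z\in M\cap\mathcal S(s)$ for which
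\begin{equation}\label{eq:typical}
\big|p^2(1-\alpha)|A^+\bar y|^2-p\alpha\sigma^2\big|\le\delta,\qquad
p(1-\alpha)\,\|PH_{\Gamma^{-1}\bar y}P\|\le2\sigma\sqrt{\alpha p(p-1)}+\delta .
\end{equation}

\begin{lemma}\label{lem:gibbs}
For every small $\delta>0$ there is $\beta_0(\delta)$ such that, for each $\beta\ge\beta_0(\delta)$, we have $\pi(N^c)\le d^{-2}$ with high probability.
\end{lemma}
\begin{proof}
\emph{Step 1: the partition function.} Let $g(z):=e^{-\beta d|f(z)-\bar y|^2/2}$ and $\Xi:=\int g(z)\,dz$, where $dz$ is the uniform probability on the sphere. A Gaussian integral gives $E\Xi\ge(1+\beta)^{-n/2}e^{-n}$. Let $q:=\ip z{z'}$, $\upsilon:=1+1/\beta$ and $\rho:=q^p/\upsilon$, so that $|\rho|\le q^2$. Comparing a bivariate Gaussian density with the product of its marginals gives
$$\frac{E[g(z)g(z')]}{(E\Xi)^2}=(1-\rho^2)^{-n/2}\exp\Big(\frac{|y|^2\rho}{\upsilon(1+\rho)}\Big)\le(1-q^4)^{-n/2}e^{|y|^2q^2}\le(1-q^2)^{-n/2}.$$
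The last step uses $\log(1+q^2)\ge q^2\log2$ and $|y|^2\le\frac n2\log2$, which holds for large $d$. The overlap $q$ has density proportional to $(1-q^2)^{(d-3)/2}$, so the mean of the right side tends to $(1-\alpha)^{-1/2}$. By the Paley--Zygmund inequality, $\Xi\ge E\Xi/2$ with probability at least $c$. On the convex event $\mathcal E$, the function $\log\Xi$ is $C\beta\sqrt d$-Lipschitz in $Z$. Concentration then gives $\Xi\ge e^{-d^{2/3}}E\Xi$ with high probability.

\emph{Step 2: the direction.} Fix a small $\delta'>0$. Call a unit vector $z$ \emph{good} if $z\in\mathcal S(2s)$, $|f(z)-\bar y|\le\delta'$, and (\ref{eq:typical}) holds with $\delta'$ in place of $\delta$. Fix $z$ and tilt the law of $Z$ by $g(z)/E\Xi$. The residuals $\sqrt d\,f_i(z)-y_i$ become independent $\mathcal N(-y_i/(1+\beta),1/(1+\beta))$ variables, while $A(z)$ and $H(z)$ keep their law.

By rotation invariance of $\Gamma$, the laws of the next two quantities can be computed with $\bar y$ along $e_1$. Regressing the first row of $A$ on the others gives
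$$|A^+\bar y|^2\overset{\rm law}=\frac{|\bar y|^2d}{p\,\chi^2_{d-n}},\qquad
|\Gamma^{-1}\bar y|^2\overset{\rm law}=|\bar y|^2\Big(\frac d{p\,\chi^2_{d-n}}\Big)^2\Big(1+\frac{\chi^2_{n-1}}{\chi^2_{d-n+1}}\Big).$$
They concentrate at $\alpha\sigma^2/(p(1-\alpha))$ and $\alpha\sigma^2/(p^2(1-\alpha)^3)$ respectively. Given $A$ and $\gamma=\Gamma^{-1}\bar y$, the matrix $PH_\gamma P$ is GOE of size $m$, and its norm concentrates at $2|\gamma|\sqrt{p(p-1)(1-\alpha)}$. All these deviations are exponentially unlikely.

So for $\beta\ge C/\delta'^2$, the vector $z$ fails to be good with tilted probability at most $e^{-c'd}$, where $c'>0$ depends on $\delta'$. Equivalently, $E\int_{\rm not\ good}g\,dz\le e^{-c'd}E\Xi$. By Markov's inequality and Step 1, with high probability the law $g\,dz/\Xi$ gives mass at most $e^{-c'd/2}$ to the vectors that are not good.

\emph{Step 3: the radius.} In polar coordinates, with the sphere normalized as above, the total mass of $e^{-\beta dL}$ is at least $\Xi\,\beta^{-1/2}e^{-d/2}$. To see this, integrate over $1\le|x|\le1+\beta^{-1/2}$. For $\beta\ge4/\delta'$, the mass of $\{||x|-1|>\delta'\}$ is at most
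$$\int_{|r-1|>\delta'}r^{d-1}e^{-\beta dR(r)}dr\le Ce^{-\beta d\delta'^2/4}.$$
By Step 1 the ratio is exponentially small once $\beta\delta'^2/4\ge3+\frac12\log(1+\beta)$. On the shell $||x|-1|\le\delta'$, the direction of $x$ has law $g\,dz/\Xi$ under $\pi$.

Thus, outside a set of exponentially small $\pi$-measure, $x$ is within $\delta'$ of a good vector $z$. By Lemma \ref{lem:Phi}, the point $\Phi(z)\in M$ is within $C\delta'$ of $z$. If $\delta'$ is a small constant multiple of $\delta$, Lemma \ref{lem:basic}(ii) shows that $\Phi(z)\in M_\delta$, and hence $x\in N$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:geom}]
Properties (G1) and (G2) are contained in Lemmas \ref{lem:basic}, \ref{lem:Phi} and \ref{lem:gibbs}. Lemma \ref{lem:uniform} remains true for some sequence $\iota=\iota_d\to0$, and $o(1)$ below is uniform in the points considered. By (\ref{eq:LapPhi}), at points of $M$ within $r_0$ of $M_\delta$,
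\begin{gather}
b(z)=b_0(z)+o(1),\qquad b_0(z):=-(1-\alpha)(z-pA^+(z)\bar y),\label{eq:b}\\
\|P(z')-P(z)\|_*^2=2\big(\tau(1)-\tau(\ip z{z'})\big)+o(1).\label{eq:P}
\end{gather}
Since $A^+$ is Lipschitz and $|\bar y|\le\sigma+o(1)$, these relations and (\ref{eq:Lambda}) give (G5).

For (G3), write $\nu=DF^T(\gamma_0,\gamma)$ with $\gamma_0\in\R$ and $\gamma\in\R^n$. Put $\gamma_1:=\gamma_0-p\ip\gamma{\bar y}$. By (\ref{eq:D2Phi}), (\ref{eq:D2F}) and Lemma \ref{lem:uniform},
$$\|D^2\Phi[\nu,\cdot]\|_*^2\ge\|\gamma_1P+PH_\gamma P\|_*^2\ge c\,(\gamma_1^2+|\gamma|^2)\ge c|\nu|^2 .$$

For (G4), consider the curve $z_t:=\Phi(z+tu)$ in $M$. We have $z_t=z+tu+O(t^2)$, hence $\ip z{z_t}=1-t^2/2+O(t^3)$. Also $P(z_t)-P(z)=tD^2\Phi(z)[u,\cdot]+O(t^2)$. Divide (\ref{eq:P}) by $t^2$ and let $t\to0$ slowly with $d$. This gives
$$\|D^2\Phi(z)[u,\cdot]\|_*^2=\tau'(1)+o(1)=2\alpha(p-1)+o(1).$$
The function $t\mapsto(b-b_0)(z_t)$ is $o(1)$ and has second derivative $O(1)$, so $Db(z)u=Db_0(z)u+o(1)$. As $b_0(z_t)$ is orthogonal to $\dot z_t$, we have $\ip u{Db_0u}=-\ip{b_0}{\ddot z_0}$. By (\ref{eq:D2Phi}) and (\ref{eq:D2F}), $\ddot z_0=-z+pA^+\bar y-A^+H[u,u]$. Therefore
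$$\ip u{Db(z)u}=-(1-\alpha)\Big(1+p^2|A^+\bar y|^2-p\,H_{\Gamma^{-1}\bar y}[u,u]\Big)+o(1).$$
Add the last two displays and use (\ref{eq:typical}) together with $2\alpha(p-1)-(1-\alpha)=\lambda_0$. This gives (G4).
\end{proof}

\subsection{Dependence of the constants and order of the limits}
The bounds $\beta_0$ and $\sigma_0$ and the distances $r_1$ and $r_*$ do not depend on the dimension. The step size $h_0$ comes from a compactness argument, and may depend on $d$ and on the data. The limit $t\to\infty$ is taken at fixed $d$, and we do not bound the time needed to reach $M$. The threshold is exact in the limit $\sigma\to0$, $\beta\to\infty$. At a fixed $\sigma>0$ we only locate the exponent between $\lambda_-$ and $\lambda_+$, because the term $A^+\bar y$ in (\ref{eq:b}) is not controlled by the overlap alone. Its exact value there, and the question of \cite{MS} for SGD without injected noise, remain open.

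\end{document}
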